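# Absolute convergence and Laplace exponents of multivariate exponential integrals: A singly exponential approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb R^n$ be a semialgebraic set, possibly unbounded or singular, and let $g,h$ be rational functions. We show that $\int_\Omega|g|e^h$ equals the value of an explicit finite-dimensional maximization problem, up to a factor that depends only on the dimension and on the number and degrees of the polynomials. For integer data, we deduce that finiteness of the integral can be decided in time singly exponential in $n$, and also in polynomial space. When the integral is finite and nonzero, the power and logarithmic exponents of its Laplace asymptotics can be computed exactly within the same bounds. This includes real log canonical thresholds of polynomials and their multiplicities, without any nondegeneracy assumption.

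*Keywords:* Multivariate exponentials; Semialgebraic sets; Real log canonical threshold; Critical values; Computational complexity

## 1. Introduction

Normalizing constants, marginal likelihoods and partition functions often have the form

$$\rho(\beta)=\int_\Omega |g(x)|\,e^{\beta h(x)}\,dx,\qquad \beta>0, \tag{1}$$

with $\Omega$ semialgebraic and $g,h$ rational. Bertsimas, Doan and Lasserre [4] constructed converging semidefinite bounds for polynomial data on compact cells, and proposed rational functions as a further step. Later methods treat Gaussian and exponential measures [15] and volumes of compact sets [12,14,19]. In all of these settings, the integral is known beforehand to be finite.

With poles or unbounded domains, one must first decide whether $\rho:=\rho(1)$ is finite. If $0<\rho<\infty$, then

$$\rho(\beta)\sim C\,e^{\beta h^*}\beta^{-\lambda}(\log\beta)^m\qquad(\beta\to\infty) \tag{2}$$

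for some $C>0$, $h^*\in\mathbb R$, $\lambda\in\mathbb Q$ and $m\in\mathbb N$, and one would like to know $\lambda$ and $m$. In singular statistical models, $\lambda$ and $m+1$ are the learning coefficient and its multiplicity, which govern Bayesian model selection (see Watanabe [23] and Lin [16]). Numerical approximation alone settles neither question, since a dominant term with a very small coefficient can go undetected.

The classical general method is resolution of singularities, as in Atiyah [1]. The complexity bound of Bierstone et al. [5] for resolution lies in a Grzegorczyk class whose level grows with the dimension. Varchenko [22] obtains the exponents from a Newton polyhedron under a nondegeneracy assumption. Phong et al. [18] treat two variables through clusters of roots, and Collins et al. [9] characterize the integrability index in higher dimensions through a resolution adapted to analysis. Comte et al. [10] and Kaiser [13] describe the dependence on parameters qualitatively. We know of no earlier singly exponential algorithm for either question in general.

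### 1.1. Contributions and paper outline

Suppose that $\Omega$ is described by $s$ polynomials and that all degrees are at most $d$.

1. In Section 2, we associate with (1) a maximization problem over a semialgebraic set. It fixes the coordinates one at a time, and asks for wide annuli that avoid the complex critical values of the current slice.
2. In Section 3, we prove that its value bounds $\rho$ from above and below, up to a factor that depends only on $n,s,d$ (Theorem 1). We do not make this factor explicit, and the algorithms do not need it.
3. In Section 4, for integer data of bit size $\tau$, we decide whether $\rho<\infty$. When $0<\rho<\infty$, we also compute $\lambda$ and $m$. The time required is $\tau^{O(1)}(sd)^{\mathrm{poly}(n)}$, and both tasks can also be done in polynomial space (Theorem 2). The constant $C$ in (2) is not computed.

The closest method is that of Lairez et al. [14], who slice a compact set recursively and treat the slice volumes as periods that are analytic between critical values. We show that the positions of the complex critical values alone determine the order of magnitude of the integral.

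## 2. Slicing framework

Let $\Omega$ be given by a Boolean combination of sign conditions on real polynomials $f_1,\dots,f_s$, and let $g=g_1/g_2$ and $h=h_1/h_2$. All these polynomials have degree at most $d$, where $d\ge2$ and $s\ge1$. Points at which a denominator vanishes are omitted from (1).

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $n,s,d$, and $A\asymp B$ if also $B\lesssim A$. Infinite values are allowed. The supremum of an empty set of nonnegative numbers is $0$.

### 2.1. Integral formulation

Put $\nu=n+1$. For $a\in\mathbb R$, define

$$f_{s+1}=x_\nu,\quad f_{s+2}=g_2^2,\quad f_{s+3}=g_1^2-x_\nu^2g_2^2,\quad f_{s+4}=h_1h_2-ah_2^2 .$$

Let $S_a$ be the subset of $\Omega\times\mathbb R$ on which these four polynomials are positive. By Tonelli's theorem,

$$V(a):=\operatorname{vol}S_a=\int_{\Omega\cap\{h>a\}}|g|\,dx,\qquad \rho(\beta)=\int_{\mathbb R}\beta e^{\beta a}V(a)\,da. \tag{3}$$

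We use curve selection, semialgebraic choice and Hardt's triviality theorem (see [8]), together with the following two results.

**(A)** In a semialgebraic family of sets, the parameters with finite volume form a globally subanalytic set. On that set, the volume is a polynomial in globally subanalytic functions and their logarithms [10]. In particular, a finite volume depending on one parameter $t\downarrow0$ is either eventually zero or asymptotic to $Ct^\kappa(\log 1/t)^j$, with $C>0$, $\kappa\in\mathbb Q$ and $j\in\mathbb N$.

**(B)** The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [11]. Thus the members of a family of sets definable in it have a uniformly bounded number of connected components.

Below, *definable* refers to this structure. The volumes in (A) are definable.

### 2.2. The maximization problem

Let $D=2d+4$. A *system* in the last $k$ of the variables $x_1,\dots,x_\nu$ is a family $F=(F_j)_{j\in J}$ of complex polynomials, with $\emptyset\ne J\subset\{1,\dots,s+4\}$, of the form

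$$F_j=-\sum_{l=\nu-k+1}^{\nu}\frac{x_l^D}{j+l}+\text{terms of degree less than }D .$$

The systems with given $k$ and $J$ form an affine space $\mathcal P$. We call $F$ *regular* if, at every point of $\mathbb C^k$, the gradients of those $F_j$ that vanish there are linearly independent. Otherwise $F$ is *singular*.

For a real system, the set $S(F)=\{x\in\mathbb R^k:F_j(x)>0\ \forall j\in J\}$ is bounded, and we denote its volume by $\operatorname{vol}F$. When $k=0$, a system is a list of constants. It is regular if none of them is zero, and its volume is $1$ if all are positive and $0$ otherwise.

Fixing the first variable gives a system $F(z,\cdot)$ in $k-1$ variables. The set of *critical values* of $F$ is

$$\Sigma(F)=\{z\in\mathbb C:F(z,\cdot)\text{ is singular}\}.$$

A pair $(r,L)$ with $r>0$ and $L\ge2$ is *admissible* for a set $\Sigma\subset\mathbb C$ at a point $x\in\mathbb R$ if there is $c\in\mathbb R$ such that

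$$|x-c|=r,\qquad \Sigma\cap\{z:r/L<|z-c|<rL\}=\emptyset. \tag{4}$$

The quantity that matters is $r\log L$. Similar quantities appear in the estimate of the Poincaré metric by Beardon and Pommerenke [3].

For a nonzero vector $\sigma\in\{-1,0,1\}^{s+4}$ and a number $u$, define a system in $\nu$ variables by

$$F_j^{\sigma,u}=u\sigma_jf_j-\frac1j-\sum_{l=1}^{\nu}\frac{x_l^D}{j+l}\qquad(\sigma_j\neq0). \tag{5}$$

Call $x\in\mathbb R^\nu$ *generic* if every $f_j$ that vanishes at $x$ is the zero polynomial.

Let $W_a$ be the set of tuples $(R,L_1,\dots,L_\nu)$ for which there exist a generic $x\in S_a$ and positive numbers $u,r_1,\dots,r_\nu$ with the following properties. With $\sigma=(\operatorname{sign}f_j(x))_j$ and $F=F^{\sigma,u}$,

$$x\in S(F),\qquad R=r_1\cdots r_\nu, \tag{6a}$$

$$(r_k,L_k)\text{ is admissible for }\Sigma\big(F(x_1,\dots,x_{k-1},\cdot)\big)\text{ at }x_k,\qquad k=1,\dots,\nu. \tag{6b}$$

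The maximization problem is

$$Z=\sup_{a\in\mathbb R}e^aZ(a),\qquad Z(a)=\sup_{(R,L)\in W_a}R\prod_{k=1}^\nu\log L_k. \tag{7}$$

As an illustration, ignore the perturbation (5) and consider the set $\{x\in(0,1)^2:x_1x_2<t\}$. The critical values of $x_1$ are $0,t,1$. At $x_1=\sqrt t$, the pair $(\sqrt t,1/\sqrt t)$ is admissible, and the slice has length $\sqrt t$. The resulting product has order $t\log(1/t)$, as does the area.

## 3. Lower and upper bounds

We begin with the basic properties of regular systems.

**Lemma 1.**

(i) *The singular systems form a proper algebraic subset of $\mathcal P$. For regular $F$, the projective hypersurfaces $F_j=0$ and the hyperplane at infinity are smooth and cross normally.*

(ii) *If $F$ is regular and $k\geq1$, then $\Sigma(F)$ is finite.*

(iii) *The system $F^{\sigma,u}$ is regular for all but finitely many $u$. As $u>0$ increases to infinity, $S(F^{\sigma,u})$ increases to the cell $C_\sigma=\{x:\sigma_jf_j(x)>0\text{ whenever }\sigma_j\ne0\}$.*

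**Proof.** Every minor of the Cauchy matrix $(1/(j+l))$ is nonzero. Suppose that the leading forms indexed by $I$ vanish at a point $x\ne0$ with support $K$. The submatrix indexed by $I\times K$ then has a nonzero kernel, so $|K|>|I|$. Hence the gradients of these forms at $x$ are independent.

This gives normal crossings at infinity for every system. The singular systems are therefore the projection of a closed algebraic subset of $\mathcal P\times\mathbb P^k$, so they form an algebraic set. The same argument with an extra coordinate $x_0=1$ shows that the system $(-1/j-\sum_l x_l^D/(j+l))_j$ is regular. This proves (i). It also shows that $F^{\sigma,0}$ is regular, which gives the first claim of (iii). The second claim is immediate from (5).

For (ii), each point of $\Sigma(F)$ is a critical value of the first coordinate on one of the smooth varieties $\{F_j=0,\ j\in I\}$. A polynomial has finitely many critical values on such a variety. □

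Next we study the volume along curves of systems. Let $\mathcal T$ be the semialgebraic set of pairs $(\gamma,\Lambda)$ such that $\gamma:\mathbb C\to\mathcal P$ is a polynomial map of degree at most $D$ with real coefficients, $\Lambda>1$, and $\gamma(z)$ is regular for $1<|z|<\Lambda$. For such a pair, put

$$\ell=\log\Lambda,\qquad P(y)=e^y\operatorname{vol}\gamma(e^y)\quad(0<y<\ell).$$

There are finitely many spaces $\mathcal P$ for given $n,s,d$, so constants may be chosen to work for all of them.

Part (i) of the next lemma is an instance of the definability of periods (compare Bakker et al. [2]). Part (ii) follows an idea that Binyamini et al. [7] used for Abelian integrals: the monodromy around a sufficiently wide annulus is quasi-unipotent, meaning that its eigenvalues are roots of unity.

**Lemma 2.**

(i) *$P$ extends holomorphically to the strip $0<\operatorname{Re}y<\ell$. For each fixed $b$, its restriction to $|\operatorname{Im}y|\le b$ is a definable function of $(\gamma,\Lambda,y)$.*

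(ii) *There are positive integers $\ell_1,q,N$, depending only on $n,s,d$, such that $(T-1)^NP=0$ whenever $\ell\ge\ell_1$. Here $TP(y)=P(y+2\pi iq)$.*

**Proof.** Let $U\subset\mathcal P$ be the set of regular systems. By Lemma 1(i) and the isotopy theorem for normal crossings, the pairs $(\mathbb C^k,\bigcup_j\{F_j=0\})$ form a locally trivial family over $U$. Their $k$th relative homology groups with rational coefficients form a local system $H$ of finite rank. The integral of the standard holomorphic volume form over a flat section of $H$ is holomorphic in $F$. See Pham [17] for these facts.

Over real systems, the local trivializations can be chosen to commute with complex conjugation. The relative cycles $S(F)$ therefore form a flat section over the real points of $U$, and its integral is $\operatorname{vol}F$. Transporting this section along $\gamma(e^y)$ gives the holomorphic extension.

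By Hardt's theorem, $U$ is a finite union of semialgebraic sets $U_\alpha$ over which the family of pairs is semialgebraically trivial. Over each $U_\alpha$, we obtain a flat basis of $H$ represented by semialgebraic families of compact relative cycles. The real and imaginary parts of the integrals over these cycles are signed sums of volumes of coordinate projections, counted with multiplicity. They are definable by (A).

Divide $[-b,b]$ into intervals of length at most $\pi/2$. When $\operatorname{Im}y$ lies in a given interval, the circular path from $e^{\operatorname{Re}y}$ to $z=e^y$ depends continuously on $z$. Consider the semialgebraic set of corresponding triples $(\gamma,\Lambda,z)$ with $\gamma(z)\in U_\alpha$. On this set, the coordinates of the transported cycle in the chosen basis are locally constant. They are thus constant on each of its finitely many semialgebraic components. This proves (i).

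For (ii), we use the monodromy theorem: a smooth projective family over a punctured disc has quasi-unipotent monodromy on cohomology [21, Lemma 4.5]. The same conclusion holds for $H$ along any holomorphic map from a punctured disc to $U$. Indeed, the Mayer–Vietoris and Gysin sequences reduce it to the intersections of the divisors in Lemma 1(i), which are smooth and projective.

The characteristic polynomial of the monodromy along $|z|=\sqrt\Lambda$ is constant on each of the finitely many components of $\mathcal T$. Choose $\ell_1$ so large that $\ell\geq\ell_1$ excludes every component on which $\Lambda$ is bounded.

In any other component, choose a semialgebraic arc $(\gamma_t,\Lambda_t)$ with $\Lambda_t\to\infty$ as $t\downarrow0$. After replacing $t$ by a power of $t$, the coefficients of $\tilde\gamma_t(z)=\gamma_t(\sqrt{\Lambda_t}\,z)$ are meromorphic at $t=0$. For small complex $t\neq0$, the points $z$ at which $\tilde\gamma_t(z)$ is singular are the roots of one polynomial with meromorphic coefficients, namely the greatest common divisor of the defining equations. These roots are Puiseux series in $t$. Each tends to $0$ or to $\infty$, because $\Lambda_t\to\infty$.

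For small $\varepsilon,\kappa>0$, the map $(t,z)\mapsto\tilde\gamma_t(z)$ therefore sends the region

$$\{(t,z):0<|t|<\varepsilon,\ |t|^\kappa\le|z|\le1\}$$

into $U$. This region has fundamental group $\mathbb Z^2$. For an integer $p\ge1/\kappa$, it contains the punctured discs $w\mapsto(w^p,1)$ and $w\mapsto(w^p,w)$, whose loops have classes $(p,0)$ and $(p,1)$. Their monodromies commute and are quasi-unipotent. Hence their quotient, which is the monodromy along the $z$-circle, is quasi-unipotent.

Only finitely many characteristic polynomials occur. We can therefore take $q$ to be a common order of the eigenvalues, and $N$ to be at least the rank of $H$. □

We now show that $P$ behaves like an exponential polynomial with real exponents. The factorization in the proof is a one-variable form of monomialization, as in Binyamini and Novikov [6].

**Lemma 3.** *There are $y_0\ge2$ and $\ell_0\ge4y_0$, depending only on $n,s,d$, such that every pair in $\mathcal T$ with $\ell\ge\ell_0$ satisfies*

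$$\ell\,P(\ell/2)\lesssim\int_0^\ell P, \tag{8a}$$

$$\int_{y_0}^{\ell-y_0}P\lesssim\sup_{y_0\le y\le\ell-y_0}\min(y,\ell-y)\,P(y), \tag{8b}$$

$$P(y_0)\lesssim\int_{y_0+1}^{y_0+2}P. \tag{8c}$$

**Proof.** All bounds in this proof depend only on $n,s,d$, and $\ell$ is assumed large.

By Lemma 2(ii), for each $y$ there is a unique polynomial of degree less than $N$ that agrees with $P$ on $y+2\pi iq\mathbb Z$. Its coefficients are periodic in $y$, and Lagrange interpolation expresses them through $N$ values of $P$. Consequently,

$$P(y)=\sum_{j<N}y^j\varphi_j(e^{y/q}), \tag{9}$$

where the $\varphi_j$ are holomorphic on $1<|w|<e^{\ell/q}$ and form a definable family.

Let $\varphi$ be one of these functions, not identically zero. Choose circles of radii $b_1\in(1,2)$ and $b_2\in(e^{\ell/q}/2,e^{\ell/q})$ that contain no zero of $\varphi$. By (B), each circle splits into boundedly many arcs on which $\varphi$ stays in one closed quadrant. A continuous argument of $\varphi$ thus has bounded oscillation during one turn.

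By the argument principle, between the two circles we have

$$\varphi(w)=w^\mu\prod_l(w-w_l)\,e^{G(w)},$$

where $G$ is single-valued and holomorphic, and both $|\mu|$ and the number of factors are bounded. Moreover, $\operatorname{Im}G$ has bounded oscillation on each circle.

Write $G=\sum_{p\in\mathbb Z} G_pw^p$. The Fourier coefficients of $\operatorname{Im}G$ give

$$|G_pb^p-\overline{G_{-p}}\,b^{-p}|\lesssim1\qquad(p\ge1,\ b=b_1,b_2).$$

Since $b_1/b_2\le1/2$, it follows that $|G_p|\lesssim b_2^{-p}$ and $|G_{-p}|\lesssim b_1^p$. Hence

$$|G(w)-G_0|\lesssim |w|^{-1}+|w|e^{-\ell/q}\qquad(4\le|w|\le e^{\ell/q}/4).$$

For real $y\in[7q\log4,\,7\ell/8]$, each $\varphi_j(e^{y/q})$ is therefore a Laurent polynomial in $e^{y/q}$ with bounded exponents, multiplied by $1+O(e^{-y/(7q)})$.

Substituting these Laurent polynomials in (9) gives a function

$$E(y)=\sum_{\alpha\in\mathcal A}e^{\alpha y}p_\alpha(y),\qquad\deg p_\alpha<N,$$

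where $\mathcal A\subset\mathbb Q$ is a fixed finite set. Put

$$\|p\|_y=\sum_{j<N}|p^{(j)}(y)|,\qquad Q(y)=\sum_{\alpha\in\mathcal A}e^{\alpha y}\|p_\alpha\|_y .$$

Taylor's formula gives

$$\|p\|_{y'}\lesssim(1+|y-y'|)^N\|p\|_y. \tag{10}$$

Using (10) with $y'=0$ to bound the coefficients of $p_\alpha$, we obtain, in the above range,

$$|P(y)-E(y)|\lesssim y^{2N}e^{-y/(7q)}Q(y).$$

Both $Q(y)$ and $\int_y^{y+1}|E|$ are fixed norms of the translate $E(y+\cdot)$, which lies in a fixed finite-dimensional space. They are therefore comparable. Choose $y_0$ large enough to absorb the error. Since $P\geq0$ on the real axis, we get

$$P(y)\lesssim Q(y)\lesssim\int_y^{y+1}P\qquad(y_0\le y\le3\ell/4). \tag{11}$$

Inequality (8c) follows from (10) and (11).

For (8a), fix $\alpha$. On one of the two halves of $[\ell/4,3\ell/4]$, we have $e^{\alpha y}\ge e^{\alpha\ell/2}$. On that half, every polynomial $p$ of degree less than $N$ satisfies $\int|p|\gtrsim\ell|p(\ell/2)|$, by rescaling and equivalence of norms. Apply this to each derivative of each $p_\alpha$ and use (11):

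$$\ell P(\ell/2)\lesssim\ell Q(\ell/2)\lesssim\int_{\ell/4}^{3\ell/4}Q\lesssim\int_0^\ell P .$$

For (8b), integrate the terms of $Q$ over $[y_0,\ell/2]$. By (10), a term with $\alpha<0$ contributes $O(Q(y_0))$, and a term with $\alpha>0$ contributes $O(Q(\ell/2))$. By rescaling, the term with $\alpha=0$ contributes $O(\ell\max_{[\ell/4,\ell/2]}Q)$. Thus (11) yields

$$\int_{y_0}^{\ell/2}P\lesssim\sup_{y_0\le y\le\ell/2}yQ(y)\lesssim\sup_{y_0\le y\le\ell/2+1}\min(y,\ell-y)P(y).$$

The functions $y\mapsto P(\ell-y)$ also have both properties in Lemma 2. The same argument therefore bounds the integral over $[\ell/2,\ell-y_0]$. □

These estimates on annuli give estimates on the whole real line.

**Lemma 4.** *Let $\gamma:\mathbb C\to\mathcal P$ be a real polynomial map of degree at most $D$. Suppose that $\Sigma=\{z:\gamma(z)\text{ is singular}\}$ is not all of $\mathbb C$, and put $v(x)=\operatorname{vol}\gamma(x)$ for $x\in\mathbb R$.*

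(i) *We have*
$$\int_{\mathbb R}v\asymp\sup\{v(x)\,r\log L:\ x\in\mathbb R,\ (r,L)\text{ admissible for }\Sigma\text{ at }x\}.$$

(ii) *If $v$ is nonincreasing, then $\int_{\mathbb R}e^av(a)\,da\asymp\sup_ae^av(a)$.*

**Proof.** By Lemma 1(i), $|\Sigma|\lesssim1$. After a real affine change of variable, Lemma 3 applies to both real segments of any annulus that has a real center, avoids $\Sigma$, and has a finite ratio of radii at least $e^{\ell_0}$.

(i) Denote the supremum by $Y$. Let $(r,L)$ be admissible at $x$, and put $L_0=e^{\ell_0}$. If $L\ge L_0$, then (8a) gives $v(x)r\log L\lesssim\int v$. If $L<L_0$, we use the fact that the disc $|z-x|<r/2$ avoids $\Sigma$. The pair $(r/(2+2L_0),L_0)$ is then admissible at $x$, and the first case gives the same bound. Hence $Y\lesssim\int v$.

For the converse, let $\Sigma'=\Sigma\cup\{0\}$. If $x$ is at distance $\delta>0$ from $\Sigma'$, then $(\delta/3,2)$ is admissible at $x$. Let $c(x)$ be the real part of a nearest point of $\Sigma'$, with ties broken in a fixed order. Since $|x-c(x)|\le\delta$,

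$$|x-c(x)|\,v(x)\lesssim Y. \tag{12}$$

Fix one of the boundedly many values $c$ of $c(x)$ and one of the two signs, and substitute $x=c\pm e^y$. The numbers $\log|z-c|$, for $z\in\Sigma'\setminus\{c\}$, cut the $y$-axis into boundedly many intervals. By (12), the points with $c(x)=c$ whose coordinate $y$ is within $\ell_0$ of a cut contribute $O(Y)$ to $\int v$.

The rest of each interval is covered by an increasing union of segments $[A+y_0,B-y_0]$, where $(A,B)$ is bounded, contains no cut, and has length at least $\ell_0$. At a point $y$ of such a segment, the pair $(e^y,e^{\min(y-A,B-y)})$ is admissible. By (8b), each segment contributes $O(Y)$, and hence so does their increasing union. Summing proves (i).

(ii) Monotonicity gives $e^av(a)\le\int_{-\infty}^ae^{b}v(b)\,db$, which is one inequality. For the other, we may assume that $Y=\sup_a e^av(a)$ is finite and positive. By (A) and (B), each set

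$$E_j=\{a:e^av(a)\ge e^{-j}Y\},\qquad j\ge1,$$

is a union of boundedly many intervals.

Let $I\subset E_j$ be a bounded interval of positive length. It has an open subinterval of length $\gtrsim|I|$ that contains no real part of a point of $\Sigma$. The disc with this subinterval as diameter avoids $\Sigma$. Apply (8c) to the concentric annulus with the same outer radius and with $\ell=\ell_0$. Since $v$ is nonincreasing, we obtain points $a<a'$ in $I$ with $a'-a\gtrsim|I|$ and $v(a)\lesssim v(a')$. Then

$$e^{-j}Y\le e^av(a)\lesssim e^{a-a'}Y,$$

so $|I|\lesssim j$. Thus $E_j$ has measure $O(j)$, and

$$\int e^av(a)\,da\le Y\sum_{j\ge1}e^{1-j}|E_j|\lesssim Y.\qquad\square$$

Applying Lemma 4 one coordinate at a time gives the main estimate.

**Theorem 1.** *For all real data $\Omega,g,h$ as in Section 2 and all $a\in\mathbb R$,*

$$V(a)\asymp Z(a)\qquad\text{and}\qquad\int_\Omega|g|e^h\,dx\asymp Z .$$

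*The constants depend only on $n,s,d$. In each comparison, one side is infinite exactly when the other is.*

**Proof.** The generic points of $S_a$ have full measure in $S_a$. They form a disjoint union of at most $2^{s+4}$ cells $C_\sigma$, where $\sigma$ ranges over their sign vectors.

Take $(R,L)\in W_a$, with $x,u,r_k$ and $F$ as in (6). Put $v_k=\operatorname{vol}F(x_1,\dots,x_k,\cdot)$. Then $v_\nu=1$. Also $v_0\le V(a)$, because $S(F)\subset C_\sigma\subset S_a$. By (6b), Lemma 4(i) applies to the curve $z\mapsto F(x_1,\dots,x_{k-1},z,\cdot)$. Together with Fubini's theorem, it gives

$$v_k\,r_k\log L_k\lesssim v_{k-1},\qquad k=1,\dots,\nu.$$

Combining these inequalities proves $Z(a)\lesssim V(a)$.

Conversely, take one of the cells $C_\sigma$, and a value $u>0$ for which $F=F^{\sigma,u}$ is regular and has positive volume. By Lemmas 1(ii) and 4(i), there are $x_1$ and an admissible pair $(r_1,L_1)$ such that

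$$\operatorname{vol}F\lesssim r_1\log L_1\cdot\operatorname{vol}F(x_1,\cdot).$$

The slice has positive volume, and it is regular because $x_1$ lies in the annulus (4). We may therefore repeat the step. After $\nu$ steps, we obtain a point $x\in S(F)$ and a tuple in $W_a$ with $\operatorname{vol}F\lesssim R\prod_k\log L_k$. Letting $u\to\infty$ by Lemma 1(iii), and summing over the cells, gives $V(a)\lesssim Z(a)$.

It remains to prove $\rho\asymp\sup_ae^aV(a)$. The lower bound follows from (3), because $V$ is nonincreasing.

For the upper bound, note that only $f_{s+4}$ depends on $a$. Up to null sets, $S_a$ is thus the disjoint union of cells $C_\sigma$ from a list of sign vectors that is independent of $a$, all with $\sigma_{s+4}=1$. Fix such a vector. For all but finitely many $u>0$, the affine curve $a\mapsto F^{\sigma,u}$ is regular at $a=0$. Its volume is nonincreasing in $a$ and at most $V(a)$. Lemma 4(ii) gives

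$$\int e^a\operatorname{vol}F^{\sigma,u}\,da\lesssim\sup_ae^aV(a).$$

Monotone convergence as $u\to\infty$, followed by summation over $\sigma$, completes the proof. □

## 4. Complexity results

We use the following bounds of Renegar [20].

**(C)** Consider a first-order formula over the reals with a fixed number of quantifier blocks and $k$ variables in all. Suppose that it contains $M$ integer polynomials of degree at most $\Delta\geq2$. Its quantifiers can be eliminated in time $(M\Delta)^{\mathrm{poly}(k)}$ times a polynomial in its length, and the resulting polynomials have degree at most $(M\Delta)^{\mathrm{poly}(k)}$. By the parallel version of the algorithm, sentences with a fixed number of blocks can be decided in polynomial space.

Input polynomials are given by their full lists of coefficients. The advantage of (7) is that each critical value is witnessed by a single point of the current slice. No iterated projection is needed to describe the feasible set.

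**Lemma 5.** *For integer data, the relation $(R,L)\in W_a$ is expressed by an $\exists\forall$ formula with $O(n^2)$ variables and $\mathrm{poly}(n,s)$ polynomials of degree $O(d)$. The formula can be constructed in polynomial time.*

**Proof.** Quantify existentially over $x$, $u$, the radii $r_k$, the centers in (4), and the partial products of the radii. The point $x$ is generic if, for all $x'$ and each $j$, $f_j(x)=0$ implies $f_j(x')=0$. This is a universal condition.

Condition (6b) fails at step $k$ exactly when there are $z$ in the annulus and $w\in\mathbb C^{\nu-k}$ with the following property. Some of the $F_j$ vanish at $(x_1,\dots,x_{k-1},z,w)$ and have linearly dependent gradients with respect to $w$. A minimal dependent family has at most $\nu$ members.

To express this, introduce distinct real labels $\iota_1,\dots,\iota_\nu$, vectors $G_1,\dots,G_\nu\in\mathbb C^{\nu-k}$, and a nonzero $\mu\in\mathbb C^\nu$ with $\sum_l\mu_lG_l=0$. For each $l$, require that $\mu_l=0$ or that, for some index $j$ and sign $\sigma_j=\pm1$,

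$$\iota_l=j,\qquad\sigma_jf_j(x)>0,\qquad F_j^{\sigma,u}=0,\qquad G_l=\nabla_wF_j^{\sigma,u}.$$

The last two conditions are evaluated at $(x_1,\dots,x_{k-1},z,w)$. They involve only the single sign $\sigma_j$, so the choice of $(j,\sigma_j)$ is a disjunction of length $2(s+4)$.

After separating real and imaginary parts, failure of (6b) is an existential condition in $O(n^2)$ variables. The same variables can be used for every $k$. Negating this condition proves the lemma. □

The objective in (7) is not semialgebraic. Nevertheless, its finiteness and its order of growth are first-order properties of the sets $W_a$.

**Lemma 6.**

(i) *$\rho>0$ if and only if some $W_a$ is nonempty. Moreover, $\rho<\infty$ if and only if some $W_a$ is empty and*

$$\forall a\ \ \forall\varepsilon>0\ \ \exists B\ \ \forall(R,L)\in W_a:\quad R\ge\varepsilon\ \Rightarrow\ R+\textstyle\sum_kL_k\le B. \tag{13}$$

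(ii) *Suppose that $0<\rho<\infty$. Put*

$$h^*=\sup\{a:W_a\ne\emptyset\},\qquad M(t)=\sup\{R:(R,L)\in W_{h^*-t}\}\quad(t>0).$$

*Let $\lambda$ be the leading Puiseux exponent of $M$ at $t=0$. Let $m$ be the largest $j\in\{0,\dots,\nu\}$ such that*

$$\exists\varepsilon>0\ \ \forall B>0\ \ \exists t\in(0,1/B)\ \ \exists(R,L)\in W_{h^*-t}:\quad R\ge\varepsilon M(t),\quad\#\{k:L_k>B\}\ge j. \tag{14}$$

*Then (2) holds with these values of $h^*,\lambda,m$.*

**Proof.** In this proof, constants may depend on the data. We repeatedly use the fact that a finite, nonincreasing semialgebraic function of $\varepsilon>0$ is bounded above by $C(1+\varepsilon^{-K})$ for some $C,K$.

(i) The first claim follows from Theorem 1. Now fix $a$. Since every $L_k$ is at least $2$, finiteness of $Z(a)$ implies the condition in (13) for this $a$.

Conversely, suppose that this condition holds. Apply the growth bound to the function

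$$\varepsilon\mapsto\sup\{R+\textstyle\sum_k L_k:(R,L)\in W_a,\ R\ge\varepsilon\}.$$

It shows that $R$ is bounded on $W_a$ and that

$$L_k\le C(1+R^{-K}). \tag{15}$$

Hence $Z(a)<\infty$. By Theorem 1, (13) therefore says exactly that $V$ is finite everywhere.

Finiteness of $V$ is necessary for $\rho<\infty$. When it holds, (A) shows that $V$ grows at most polynomially as $a\to-\infty$. It also shows that, as $a\to+\infty$, $V$ is either eventually zero or bounded below by a negative power of $a$. By (3), $\rho$ is finite exactly when $V$ is eventually zero. By Theorem 1 and monotonicity, this means that some $W_a$ is empty.

(ii) By (i) and Theorem 1, $h^*$ is finite. The function $M$ is semialgebraic, finite and positive, and it is bounded near $0$. Thus $\lambda\ge0$ is rational, and $M(t)$ is comparable to $t^\lambda$ on some interval $(0,t_0]$ with $t_0<1/2$. Condition (14) holds for $j=0$, so $m$ is defined. We claim that $Z(h^*-t)$ is comparable to $t^\lambda(\log1/t)^m$ for small $t$.

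For the lower bound, take $j=m$ in (14) and choose $t,R,L$ as semialgebraic functions of $B$. For large $B$, the function $t(B)$ is continuous, tends to $0$, and satisfies $t(B)\ge B^{-K}$. It therefore takes all small positive values. At least $m$ of the factors $\log L_k$ exceed $K^{-1}\log(1/t)$, and the others are at least $\log2$. This gives the lower bound.

For the upper bound, consider all tuples $(R,L)\in W_{h^*-t}$ with $0<t\le t_0$. By Theorem 1 and monotonicity of $V$, their objective values are uniformly bounded. The argument for (15) therefore applies to all these tuples at once. Writing $\eta=R/M(t)\in(0,1]$, we obtain

$$\log L_k\le C\big(\log(1/t)+\log(1/\eta)\big)\qquad\text{for all }k. \tag{16}$$

If $m<\nu$, let $L'$ be the $(m+1)$st largest of the $L_k$. Fix $\varepsilon>0$ and consider the tuples with $\eta\ge\varepsilon$. Since (14) fails for $j=m+1$, there is $B$ such that $L'\le B$ whenever $t<1/B$. For $1/B\le t\le t_0$, the number $R\geq\varepsilon M(t)$ is bounded away from zero, so (15) bounds $L'$.

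The supremum of $L'$ over the tuples with $\eta\ge\varepsilon$ is thus a finite, nonincreasing semialgebraic function of $\varepsilon$. It follows that

$$\log L'\le C\big(1+\log(1/\eta)\big). \tag{17}$$

Use (16) for the $m$ largest factors and (17) for the remaining ones. This gives

$$R\prod_k\log L_k\le C\,M(t)(\log1/t)^m\cdot\eta\big(1+\log(1/\eta)\big)^\nu .$$

The last factor is bounded on $(0,1]$, which proves the claim.

By Theorem 1 and (A), we now have $V(h^*-t)\sim C_0t^\lambda(\log1/t)^m$ for some $C_0>0$. Formula (3) gives

$$\rho(\beta)=e^{\beta h^*}\int_0^\infty e^{-y}\,V(h^*-y/\beta)\,dy .$$

Since $V$ has polynomial growth at $-\infty$, dominated convergence yields (2) with $C=C_0\Gamma(\lambda+1)$. □

**Theorem 2.** *Let $\Omega\subset\mathbb R^n$ be given by a quantifier-free formula in $s$ integer polynomials, and let $g,h$ be quotients of integer polynomials. Suppose that all degrees are at most $d\geq2$, and that $\tau$ bounds both the coefficient bit sizes and the length of the Boolean formula.*

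(i) *One can decide whether $\int_\Omega|g|e^h$ is zero, finite and positive, or infinite, in deterministic time $\tau^{O(1)}(sd)^{\mathrm{poly}(n)}$.*

(ii) *If it is finite and positive, the exponents $\lambda$ and $m$ in (2) can be computed exactly within the same time bound.*

(iii) *Both tasks can also be carried out in polynomial space.*

(iv) *Suppose that the input polynomials also involve $k$ real parameters, with total degree at most $d$. Then a quantifier-free description of the set of parameters for which the integral is finite can be computed in time $\tau^{O(1)}(sd)^{\mathrm{poly}(n+k)}$.*

**Proof.** By Lemma 5, the conditions in Lemma 6(i) are sentences with a fixed number of quantifier blocks and $O(n^2)$ variables. Thus (C) gives (i).

Lemma 6 holds for all real data. The formula in Lemma 5 remains valid when parameters are left free, including at values where some polynomials vanish identically. Eliminating its quantifiers gives (iv).

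The number $h^*$, the graph of $M$, and the $\nu+1$ sentences (14) are also described with a fixed number of blocks and $O(n^2)$ variables. Deciding these sentences gives $m$.

By (C), the graph of $M$ near $0$ lies in the zero set of a nonzero polynomial of degree at most $\Delta=(sd)^{\mathrm{poly}(n)}$. Two distinct monomials of this polynomial must have the same order along the graph. Hence $\lambda=p/q$ for integers $0\le p\le\Delta$ and $1\le q\le\Delta$. A candidate $p/q$ is correct exactly when

$$\exists B>1\ \ \forall t\in(0,1/B):\qquad t^p\le B\,M(t)^q\quad\text{and}\quad M(t)^q\le B\,t^p. \tag{18}$$

Write $p$ and $q$ in base $sd$. Horner's rule then expresses the powers in (18) with $\mathrm{poly}(n)$ auxiliary variables and binomial equations of degree at most $2sd$. Testing all candidates by (C) proves (ii).

Every sentence used for (i) and (ii) has polynomial length and a fixed number of blocks. The candidates $p,q$ have polynomially many bits and can be tested one after another in the same workspace. This proves (iii). □

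For example, let $f$ be a nonzero integer polynomial with a zero in a closed ball $\Omega$ of rational center and radius. Take $g=1$ and $h=-f^2$. The real log canonical threshold $\sup\{c:\int_\Omega|f|^{-c}<\infty\}$ equals $2\lambda$, and its multiplicity is $m+1$. Theorem 2 computes both, whatever the singularities of $f$.

Exponential dependence on $n$ is unlikely to be avoidable. Given a propositional formula, replace its $j$th variable by the condition $x_j>0$. The resulting set has finite volume exactly when the formula is unsatisfiable. Deciding finiteness is therefore coNP-hard, even for $g=1$ and $h=0$.

We have not implemented the algorithms or optimized the polynomial in the exponent. An explicit value for the constant in Theorem 1 would turn (7) into numerical lower and upper bounds for $\rho$, and we leave this open.
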